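# On Error Correction by Absolute Deviations Estimators of Convex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex function is often fitted by least absolute deviations in the belief that the fit resists outliers. Yet the fit reproduces an arbitrarily large outlier placed at a vertex of the convex hull of the design. In this paper, we determine how far such damage can spread. Suppose that the covariates have a log-concave density and that an adversary changes a fraction $\alpha$ of the noiseless responses. We prove that, as the sample size grows, the fit is wrong on at most a fraction $\alpha/\beta$ of the domain, where $\beta=0.1469\ldots$ is the best constant valid in all dimensions. For these designs, the asymptotic breakdown point under response contamination equals half the Tukey depth at every point of depth below $2\beta$. We also prove a finite-sample bound for Lipschitz convex functions on a cube, assuming a design density bounded above and below and a bounded error density that is bounded below near the zero median. With $k$ of $n$ observations replaced, the truncated $L_1$ error is $O(k/n+n^{-2/(d+4)})$ in dimension $d\le3$. This is the minimax rate under normal errors, and it is attained without tuning parameters or moment conditions.

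**Keywords:** convex regression, absolute deviations estimator, adversarial outliers, breakdown point, log-concavity

## 1. Introduction

We consider the estimation of a convex function $f_*$ on a convex set $\Omega\subset\mathbb R^d$ from observations
$$Y_i=f_*(X_i)+\varepsilon_i,\qquad 1\le i\le n,$$
some of which have been altered by an adversary who sees the whole sample. The estimator is the least absolute deviations (LAD) fit, which minimizes $\sum_i|Y_i-g(X_i)|$ over all convex $g$, with no bound on values or slopes.

Most work on convex regression concerns least squares, which goes back to Hildreth (1954). Seijo & Sen (2011) and Lim & Glynn (2012) proved multivariate consistency. Kur et al. (2024) and Wang (2026) determined worst-case rates under normal errors. Lim & Luo (2014) computed the LAD fit by linear programming. Luo & Lim (2016) studied its consistency under integrable errors and, by analogy with linear regression, recommended it for its robustness. Blanchet et al. (2019) obtained the rate $n^{-1/d}$, up to logarithms, for a regularized version. None of these results allows outliers.

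For linear regression, the robustness of LAD is well understood. He et al. (1990) described its breakdown point, and Candès & Tao (2005) showed that it corrects gross errors exactly. For Gaussian designs the sharp threshold is $0.239\ldots$ (Dwork et al., 2007; Karmalkar & Price, 2019). Benyamini et al. (2012) studied the corresponding threshold for subspaces of functions. These arguments require that no difference of two candidates carry half of its $L_1$ norm on a small set. Convex functions violate this requirement on arbitrarily small sets, because they can spike at the boundary. Chinot (2020) treats general convex classes, but under a local curvature condition on the risk that such spikes also violate.

In this paper, we show that the convex LAD fit nevertheless confines the damage to a set proportional to the number of outliers. The table places the results beside the closest earlier ones.

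| | Model and design | Outliers | Conclusion |
|---|---|---|---|
| Dwork et al. (2007) | linear, Gaussian | $\alpha n$ responses | exact recovery without noise if $\alpha<0.239$ |
| Luo & Lim (2016) | convex, cube | none | consistency |
| Theorem 1 | convex, log-concave | $\alpha n$ responses | without noise, asymptotically wrong on mass $\le\alpha/\beta$ |
| Theorem 2 | convex, log-concave | responses | asymptotic breakdown point depth$/2$ if depth $<2\beta$ |
| Theorem 3 | convex, log-concave | $\alpha n$ responses | with continuous noise, asymptotic error $O(\alpha\log(3/\alpha))$ |
| Theorem 4 | Lipschitz convex, cube | $k$ pairs | with regular noise, error $O(k/n+n^{-2/(d+4)})$ for $d\le3$ |

The last two rows refer to a loss comparable to a total variation distance. Guarantees of that kind are usually obtained from minimum distance estimators (Donoho & Liu, 1988); here they hold for a single linear program. Tukey depth also governs the breakdown of transport-based quantiles (Avella-Medina & González-Sanz, 2024).

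The proof of Theorem 1 splits the optimality conditions along the flat pieces of the limiting fit. The idea that martingales stay within flat pieces comes from martingale transport (De March & Touzi, 2019). Caravenna & Daneri (2010) disintegrated Lebesgue measure along such pieces. Our use of log-concave conditional laws follows the localization method (Klartag, 2017; Ciosmak, 2019). The proof of Theorem 4 uses a capped version of the perturbation $\max(g-s,f_*)$ of Luo & Lim (2016).

Section 2 fixes notation and Section 3 states the results. Section 4 proves Theorem 1, and the Appendix contains the remaining proofs.

## 2. Definitions

Let $\mathcal C$ be the set of real-valued convex functions on $\Omega$, and let $\partial g(x)$ be the subdifferential of $g$ at $x$. An *LAD fit* to $(x_i,y_i)_{i\le n}$ is any minimizer of $\sum_i|y_i-g(x_i)|$ over $\mathcal C$. A function is *max-affine* if it is a maximum of finitely many affine functions. We write $z_\pm=\max(\pm z,0)$, and we read $z\log(c/z)$ as $0$ at $z=0$.

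A probability measure $\nu$ is *log-concave* if
$$\nu((1-\lambda)A_0+\lambda A_1)\ge\nu(A_0)^{1-\lambda}\nu(A_1)^\lambda\tag{1}$$
for compact $A_0,A_1$ and $0<\lambda<1$. Equivalently, $\nu$ is a point mass or has a log-concave density on the affine hull of its support (Borell, 1975). Affine maps and conditioning on convex sets preserve log-concavity. By (1), the function $r\mapsto\nu(u\le r)$ is log-concave for every convex $u$.

The law of $X_1$ is $\mu$. The *Tukey depth* $\operatorname{dep}(x)$ is the infimum of the $\mu$-masses of closed half-spaces containing $x$.

Following Donoho & Huber (1983), the *breakdown point* $\operatorname{bp}_n(x)$ is the least $k/n$ for which $\sup|g(x)|=\infty$. The supremum runs over all LAD fits to all samples obtained by changing at most $k$ of $Y_1,\dots,Y_n$.

If $F$ is the distribution function of the errors, our loss is
$$D(g)=\int|2F(g-f_*)-1|\,d\mu .$$
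When $F$ has a symmetric unimodal density, the total variation distance between the laws of $(X,g(X)+\varepsilon)$ and $(X,f_*(X)+\varepsilon)$ lies between $D(g)/2$ and $D(g)$.

Finally, $\beta=0.1469\ldots$ is the unique solution in $(0,1/2)$ of
$$\beta\log\beta=(\beta+\tfrac12)\log(\beta+\tfrac12).$$
Thus $1/\beta<6.81$. We put $a_0=-\log(\beta+\frac12)$ and $b_0=-\log\beta$, so that $(1+2\beta)a_0=2\beta b_0$.

## 3. The Main Result

Our starting point is a martingale form of the optimality conditions.

**Proposition 1** *Let $g$ be an LAD fit to $(x_i,y_i)_{i\le n}$, with the $x_i$ interior to $\Omega$. There exist $\sigma_i\in[-1,1]$, equal to the sign of $y_i-g(x_i)$ whenever this residual is nonzero, such that*
$$\sum_i\sigma_iH(x_i)\le0\qquad\text{for all }H\in\mathcal C.\tag{2}$$
*There is also a measure $\pi$ on pairs $(x,x')$ with marginals $n^{-1}\sum(\sigma_i)_+\delta_{x_i}$ and $n^{-1}\sum(\sigma_i)_-\delta_{x_i}$. Under $\pi$, the conditional mean of $x'$ given $x$ is $x$, and $\partial g(x)\cap\partial g(x')\ne\emptyset$ on the support of $\pi$.*

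Each theorem uses some of the following assumptions.

- **A1.** The $X_i$ are iid with a log-concave density, and $\Omega$ is the interior of its support.
- **A2.** $Y_i=f_*(X_i)+\varepsilon_i$ with $f_*\in\mathcal C$. The $\varepsilon_i$ are iid and independent of the $X_i$. Their distribution function $F$ is continuous, with $F(0)=1/2$.
- **A3.** $\Omega=[0,1]^d$, and the $X_i$ are iid with a density $\kappa$ satisfying $\sup\kappa\le R\inf\kappa$.
- **A4.** $f_*$ is $L$-Lipschitz, and $F$ has a bounded density that is bounded away from zero near $0$.

Under A2 and A4, there are $c_1,c_2>0$, depending only on $F$, such that
$$c_1\min(|z|,1)\le|2F(z)-1|\le c_2\min(|z|,1).\tag{3}$$
In that case $D$ is equivalent to the truncated $L_1$ distance.

**Theorem 1** *Under A1, the following holds with probability one for all $f\in\mathcal C$, $\alpha\ge0$ and $0\le\tau<t$. Let $(y_{ni})$ be any real numbers with*
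$$\limsup_{n\to\infty}\ \frac1n\#\{i\le n:|y_{ni}-f(X_i)|>\tau\}\le\alpha,\tag{4}$$
*and let $g_n$ be any LAD fit to $(X_i,y_{ni})_{i\le n}$. Then*
$$\limsup_{n\to\infty}\mu(|g_n-f|>t)\le\frac\alpha\beta+14\,\frac\tau t\log\frac{et}\tau .\tag{5}$$
*If $\alpha<\beta$, then $(g_n)$ is also uniformly bounded on each compact subset of $\{x:\operatorname{dep}(x)>2\alpha\}$.*

The responses in Theorem 1 need not follow any model. For $\tau=0$, the bound is $\alpha/\beta$ for every $t>0$, whatever the dimension, the function $f$ and the size of the outliers.

**Theorem 2** *Assume A1 and that the pairs $(X_i,Y_i)$ are iid. With probability one, for every $x\in\Omega$,*
$$\liminf_{n\to\infty}\operatorname{bp}_n(x)\ge\min\{\beta,\operatorname{dep}(x)/2\},$$
*and $\operatorname{bp}_n(x)\to\operatorname{dep}(x)/2$ if $\operatorname{dep}(x)<2\beta$.*

**Theorem 3** *Under A1 and A2, the following holds with probability one for all $\alpha\in[0,1]$. If $g_n$ is any LAD fit after at most $(\alpha+o(1))n$ responses have been changed, then*
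$$\limsup_{n\to\infty}D(g_n)\le130\,\alpha\log(3/\alpha).$$

These three theorems let $n\to\infty$ with $d$ fixed. The next one is nonasymptotic, and it also allows the covariates to be corrupted. Put
$$r_n=n^{-2/(d+4)}\ \ (d\le3),\qquad r_n=n^{-1/4}\sqrt{\log n}\ \ (d=4),\qquad r_n=n^{-1/d}\ \ (d\ge5).$$

**Theorem 4** *Assume A2–A4. There is $C=C(d,R,L,F)$ such that, for $n\ge3$ and $u>0$, the following holds on an event of probability at least $1-e^{-u}$. For every $k$, every replacement of at most $k$ pairs $(X_i,Y_i)$ by points of $\Omega\times\mathbb R$, and every resulting LAD fit $g$,*
$$D(g)\le30R(d+1)\frac kn+C\Big(r_n+\sqrt{u/n}\Big).$$

Our last result shows in what sense these bounds are sharp.

**Proposition 2** *Let the $X_i$ be iid uniform on the unit cube.*

*(a) Let $\alpha>\beta$ and let $d$ be large enough. Almost surely, for all large $n$ and any responses, there is a sequence of samples, each obtained by changing at most $\alpha n$ responses, whose LAD fits diverge in absolute value $\mu$-a.e.*

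*(b) Assume A2 and A4 with $f_*=0$, and let $0<\alpha<\beta$. Almost surely, changing $(\alpha+o(1))n$ responses can force*
$$\liminf_{n\to\infty} D(g_n)\ge c\,\alpha\min\{d,\log(1/\alpha)\},$$
*where $c>0$ depends only on $F$.*

*(c) Let the errors be standard normal, $L>0$ and $0\le k\le n$. For any estimator, the supremum of $\mathbb E D$ over $L$-Lipschitz convex $f_*$ and over changes of at most $k$ responses is at least $c(d,L)(k/n+n^{-2/(d+4)})$, where $c(d,L)>0$.*

By (a), no constant larger than $\beta$ works in Theorem 1 or 2. By (b) and Theorems 3 and 4, the worst asymptotic error on the uniform cube under A2 and A4 has exact order $\alpha\min\{d,\log(1/\alpha)\}$ for $\alpha<\beta$.

By (c), Theorem 4 gives the minimax rate for all $k$ simultaneously when $d\le3$. For fixed $d\ge4$ it gives the minimax rate when $k\ge nr_n$; we make no such claim for smaller $k$.

## 4. Proof of Theorem 1

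We work on the almost sure event that the empirical law of $X_1,\dots,X_n$ converges weakly to $\mu$ and has bounded second moments. On this event the argument is deterministic. It has eight steps.

**Step 1** We use the following compactness property (Rockafellar & Wets, 1998, Theorems 7.6 and 7.17). Every sequence $(g_n)$ in $\mathcal C$ has a subsequence with an associated closed convex set $K\subset\overline\Omega$, possibly empty, such that:

- $g_n\to+\infty$ locally uniformly on $\Omega\setminus K$;
- on the interior $K^\circ$, $g_n$ converges locally uniformly either to a finite convex function $g$ or to $-\infty$.

Call the subsequence *regular* if $K^\circ$ is empty or the limit there is finite. In that case put $g=+\infty$ off $K^\circ$. Since $\mu(\partial K)=0$, we have $g_n\to g$ a.e.

Along a further subsequence, the empirical laws of $(X_i,y_{ni})$ converge weakly on $\mathbb R^d\times[-\infty,\infty]$ to the law of a pair $(X,Y)$ with $X\sim\mu$. Steps 2–6 concern a regular subsequence.

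**Step 2** Put $\Gamma=\nabla g$ on $K^\circ$, where it is defined a.e., and $\Gamma=\infty$ elsewhere. Let $\mu_p$ be the conditional law of $X$ given $\Gamma(X)=p$. The optimality conditions hold separately under each $\mu_p$, as the following lemma shows. All lemmas are proved in the Appendix.

**Lemma 1.** *There is a measurable $\sigma:\Omega\to[-1,1]$ with*
$$2\mathbb P(Y>g(X)\mid X)-1\le\sigma(X)\le1-2\mathbb P(Y<g(X)\mid X)\quad\text{a.s.}\tag{6}$$
*such that, for almost every $p$ under the law of $\Gamma(X)$,*
$$\int\sigma H\,d\mu_p\le0\qquad\text{for all max-affine }H.\tag{7}$$

**Step 3** For $p\neq\infty$, the measure $\mu_p$ is carried by the convex set $V_p=\{x\in K^\circ:p\in\partial g(x)\}$. The function $g$ is affine on $V_p$, so $u=f-g$ is convex there.

**Lemma 2.** *For almost every $p\ne\infty$, the measure $\mu_p$ is log-concave.*

**Step 4** The function $u$ is a poor choice of $H$ in (7), because its mass may sit on the outliers. We need a convex function with nearly the same signs and evenly spread values. Define
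$$\omega(z)=\min(-z,1)\ \text{ for }z<0,\qquad\omega(z)=\min(z,2-z)\ \text{ for }z\ge0 .$$

**Lemma 3.** *Let $\nu$ be log-concave, $A$ convex, and $\delta>0$.*

*(a) There is a max-affine $H\ge-1$ with $H\le0$ $\nu$-a.e. on $A$, such that*
$$\nu(\{H<0\}\setminus A)\le\delta,\qquad\int\omega(H)\,d\nu\ge2\beta .$$

*(b) There is a max-affine $H\ge0$ with $H=0$ $\nu$-a.e. on $A$, such that*
$$\int\omega(H)\,d\nu\ge2\beta\nu(A^c)-\delta,\qquad\int(e^{H/4}-1)\,d\nu\le\nu(A^c).$$

**Step 5** Let $\theta(x)=\mathbb P(|Y-f(X)|>\tau\mid X=x)$. By (4) and the portmanteau theorem, $\int\theta\,d\mu\le\alpha$. By (6),
$$\sigma\operatorname{sign}(u)\ge1-2\theta\qquad\text{a.e. on }\{|u|>\tau\}.\tag{8}$$
Let $H\ge-1$. At points where $|u|>\tau$ and $Hu\ge0$, we obtain
$$\sigma H\ge|H|(1-2\theta)\ge\omega(H)-2\theta.\tag{9}$$
The second inequality is clear for $|H|\le1$, and for $H>1$ it reads $2(H-1)(1-\theta)\ge0$. At any point where $|H|\le1$, we also have $\sigma H\ge\omega(H)-2$.

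Fix a typical $p\ne\infty$. Put $\nu=\mu_p$, $\alpha_p=\int\theta\,d\nu$ and $A=\{x\in V_p:u(x)\le\tau\}$. Insert the functions of Lemma 3(b) and Lemma 3(a) into (7), and let $\delta\to0$. This gives, respectively,
$$\beta\,\nu(u>\tau)\le\alpha_p,\qquad\beta\le\alpha_p+\nu(|u|\le\tau).\tag{10}$$
For the second inequality, note that (9) applies outside $\{|u|\le\tau\}\cup(\{H<0\}\setminus A)$, and that $|H|\le1$ on this union.

**Step 6** Put $\rho=\tau/t$. If $\nu(u<-t)\le\rho$, the first part of (10) gives $\nu(|u|>t)\le\alpha_p/\beta+\rho$.

Otherwise, the log-concave function $G(r)=\nu(u\le r)$ exceeds $\rho$ at some $r<-t$. It is therefore continuous on $[-t,\infty)$, and concavity of $\log G$ gives
$$\nu(|u|\le\tau)\le\log\frac{G(\tau)}{G(-\tau)}\le\frac{2\tau}{t+\tau}\log\frac{G(\tau)}{G(-t)}\le2\rho\log\frac1\rho .$$
The second part of (10) now yields $1\le\alpha_p/\beta+14\rho\log(1/\rho)$. In both cases,
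$$\nu(|u|>t)\le\alpha_p/\beta+14\rho\log(e/\rho).$$

Off $K^\circ$ we have $u=-\infty$. Using (8), and (7) with $p=\infty$ and $H=-1$, we get
$$\mu(\Omega\setminus K^\circ)\le2\int_{\Omega\setminus K^\circ}\theta\,d\mu\le2\alpha.\tag{11}$$
Since $2\le1/\beta$, averaging over $p$ gives
$$\mu(|g-f|>t)\le\alpha/\beta+14\rho\log(e/\rho).\tag{12}$$

**Step 7** We claim that every subsequence from Step 1 is regular when $\alpha<\beta$.

Otherwise, choose $x_0\in K^\circ$, so that $m_n=-g_n(x_0)\to\infty$. The function $g_n/m_n$ is an LAD fit to the responses $y_{ni}/m_n$. These responses satisfy (4) with $f=0$, the same $\alpha$, and every positive $\tau$.

For large $n$, $g_n/m_n$ is nonpositive on a fixed neighborhood of $x_0$ and equals $-1$ at $x_0$. Hence it has a regular subsequence whose limit satisfies $\tilde g(x_0)=-1$. Apply (12) to this limit, and let first $\tau\to0$ and then $t\to0$. We obtain $\mu(\tilde g\ne0)\le\alpha/\beta<1$.

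However, $\tilde g$ takes a negative value, so its zero set lies in the boundary of the convex set $\{\tilde g\le0\}$. That boundary is $\mu$-null, a contradiction.

**Step 8** Inequality (5) is trivial for $\alpha\ge\beta$. For $\alpha<\beta$, every subsequence has a regular further subsequence. Along it,
$$\limsup_n\mu(|g_n-f|>t)\le\mu(|g-f|>t')\qquad\text{for }\tau<t'<t.$$
Apply (12) and let $t'\uparrow t$ to obtain (5).

A point outside $K^\circ$ lies in a closed half-space disjoint from $K^\circ$, so by (11) its depth is at most $2\alpha$. Thus every compact subset of $\{\operatorname{dep}>2\alpha\}$ lies in $K^\circ$, and the further subsequence converges uniformly on it. This proves the last assertion. ∎

## Appendix

### A.1 Proof of Proposition 1

The vectors $(H(x_i))_{i\le n}$ with $H\in\mathcal C$ form a convex cone, and the objective is a finite convex function on $\mathbb R^n$. The subgradient condition gives numbers $\sigma_i$, with the stated signs, such that $\sum\sigma_i(H(x_i)-g(x_i))\le0$ for all $H\in\mathcal C$. Taking $H=0$ and $H=2g$ shows that $\sum\sigma_ig(x_i)=0$, and (2) follows.

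Strassen (1965) proved that two finite measures with first moments have a martingale coupling if every convex function has at least as large an integral under the second as under the first. By (2), this supplies $\pi$. Choose $\xi(x)\in\partial g(x)$. Then
$$\int\big[g(x')-g(x)-\xi(x)^T(x'-x)\big]\,d\pi=-\frac1n\sum\sigma_ig(x_i)=0 .$$
The integrand is nonnegative, so it vanishes on the finite support of $\pi$. Hence $\xi(x)\in\partial g(x')$ there. ∎

### A.2 Proof of Lemma 1

Take $\sigma_{ni}$ and $\pi_n$ from Proposition 1. The marginals of $\pi_n$ are dominated by the empirical law of the $X_i$. Along a further subsequence, therefore, $\pi_n\to\pi$ weakly, and the empirical laws of $(X_i,y_{ni},\sigma_{ni})$ converge to the law of some $(X,Y,\Sigma)$. Put $\sigma(X)=\mathbb E(\Sigma\mid X)$.

If $x\in\Omega\setminus\partial K$ and $y>g(x)$, then for large $n$ all data points in a fixed neighborhood of $(x,y)$ have $\sigma_{ni}=1$. So $\Sigma=1$ a.s. on $\{Y>g(X)\}$. Likewise $\Sigma=-1$ a.s. on $\{Y<g(X)\}$. This proves (6).

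The marginals of $\pi$ are dominated by $\mu$, and their difference is $\sigma\mu$. The martingale property passes to $\pi$ because the second moments are bounded.

We show that $\Gamma(x)=\Gamma(x')$ for $\pi$-a.e. pair. We may assume that $(x,x')$ is in the support of $\pi$, that both points lie in $\Omega\setminus\partial K$, and that $\Gamma$ is defined at both. There are pairs $(x_n,x_n')\to(x,x')$ in the supports of the $\pi_n$, with common subgradients $\xi_n$ of $g_n$.

If $x\in K^\circ$, locally uniform convergence gives $\xi_n\to\nabla g(x)$. Then
$$g_n(x_n')=g_n(x_n)+\xi_n^T(x_n'-x_n)$$
is bounded, so $x'\in K^\circ$, and $\xi_n\to\nabla g(x')$ as well. The same argument applies with the two points exchanged. If neither lies in $K^\circ$, then $\Gamma=\infty$ at both.

For bounded measurable $w\ge0$ and max-affine $H$, Jensen's inequality now gives
$$\int w(\Gamma)\sigma H\,d\mu=\int w(\Gamma(x))\,[H(x)-H(x')]\,d\pi\le0 .$$
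This proves (7) outside one null set for all $H$ with rational coefficients. Almost every $\mu_p$ has a first moment, so approximation extends it to all max-affine $H$. ∎

### A.3 Proof of Lemma 2

After conditioning, we may assume that $\mu(K^\circ)=1$. Write $\operatorname{Ent}$ for relative entropy with respect to $\mu$.

We use its convexity along generalized geodesics (Ambrosio et al., 2008, Propositions 9.3.2 and 9.3.9), which holds because $\mu$ is log-concave. Namely, let $\eta$ have a bounded, compactly supported density. Let $T_0,T_1$ be the quadratic optimal transport maps from $\eta$ to compactly supported $\rho_0,\rho_1$. Then
$$\operatorname{Ent}\big(((1-\lambda)T_0+\lambda T_1)_\#\eta\big)\le(1-\lambda)\operatorname{Ent}\rho_0+\lambda\operatorname{Ent}\rho_1 .\tag{13}$$

Fix a rational $\lambda\in(0,1)$ and sets $A_0,A_1\subset K^\circ$ that are finite unions of closed rational cubes. Put $A_\lambda=(1-\lambda)A_0+\lambda A_1$, and let $m$ be the law of $\nabla g(X)$.

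Suppose that (1) fails for $\mu_p$ whenever $p\in W$, where $m(W)>0$. Shrinking $W$, we may assume that $\mu_p(A_0)$ and $\mu_p(A_1)$ are bounded away from zero on $W$. Set
$$\eta=m(\cdot\mid W),\qquad\rho_i=\int\mu_p(\cdot\mid A_i)\,\eta(dp)\quad(i=0,1).$$
Then $\nabla g$ maps each $\rho_i$ to $\eta$, all three measures have compact support, and
$$\operatorname{Ent}\rho_i=-\log m(W)-\int\log\mu_p(A_i)\,\eta(dp)<\infty .$$

Apply (13) with $\eta$ convolved with the uniform law on a ball, and let the radius tend to zero. A subsequence of the joint laws of $(p,T_0(p),T_1(p))$ converges to the law of some $(Q,U_0,U_1)$.

By stability of optimal couplings, $(Q,U_i)$ is optimal between $\eta$ and $\rho_i$. Since $\rho_i$ is absolutely continuous, the optimal coupling is unique, and it is the cyclically monotone one given by $\nabla g$. Hence $\nabla g(U_0)=\nabla g(U_1)=Q$. It follows that $Q\in\partial g(U)$, where $U=(1-\lambda)U_0+\lambda U_1\in A_\lambda$.

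By lower semicontinuity, the entropy of the law of $U$ is at most the right side of (13). In particular $U$ has a density, so $\nabla g(U)=Q$ a.s. The chain rule for relative entropy then gives
$$\operatorname{Ent}(\operatorname{law}U)\ge-\log m(W)-\int\log\mu_p(A_\lambda)\,\eta(dp).$$
By the choice of $W$, this exceeds the right side of (13), a contradiction.

Thus, for almost every $p$, (1) holds for all of the countably many triples considered. Decreasing approximation extends it to compact subsets of $K^\circ$ and then to all $\lambda$. Inner regularity extends it to all compact sets. ∎

### A.4 Proof of Lemma 3

The constant $\beta$ comes from a one-dimensional inequality.

**Lemma 4.** *If $Z$ has a log-concave density on $\mathbb R$, then $\sup_{r>0}\mathbb E\,\omega(rZ)\ge2\beta$.*

*Proof.* If $Z<0$ a.s., let $r\to\infty$. Otherwise write $\mathbb P(Z>0)=e^{-z}$ with $z\ge0$. The survival function of $Z$ is log-concave, so $Z$ has the law of $\Phi(E)$, where $E$ is standard exponential and $\Phi$ is concave and increasing.

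Given $s>0$, choose $r=1/\Phi(z+s)$ and put $\ell(x)=(x-z)/s$. Concavity gives:

- $r\Phi\le\ell\le0$ on $(0,z)$;
- $0\le\ell\le r\Phi\le1$ on $(z,z+s)$;
- $1\le r\Phi\le\ell$ on $(z+s,\infty)$.

Hence $\omega(r\Phi)\ge\omega(\ell)$, and
$$\mathbb E\,\omega(rZ)\ge\frac{e^{-z}(1-2e^{-s})}s+\mathbb E\min\Big(\frac{(z-E)_+}s,1\Big).\tag{14}$$

If $z\le b_0/2$, take $s=b_0-z\ge z$. The right side of (14) equals $(z-1+2e^{-z}-2\beta)/(b_0-z)$. This is at least $2\beta$ exactly when
$$(1+2\beta)z+2e^{-z}\ge1+2\beta+2\beta b_0 .$$
The left side is minimized at $z=a_0$, where equality holds.

If $z>b_0/2$, take $s=b_0/2$. The first term of (14) is positive because $e^{-s}=\sqrt\beta<1/2$. The second is at least $(s-1+e^{-s})/s>0.35>2\beta$. ∎

We turn to Lemma 3. If $\nu(A)=0$, take $H=1$. If $\nu(A)=1$, take $H=-1$ in (a) and $H=0$ in (b).

Otherwise, work in the affine hull of the support of $\nu$, where $\nu$ has a density. Choose a polyhedron $Q=\bigcap_{j\le N}\{\ell_j\le0\}\supset A$ with $\nu(Q\setminus A)\le\delta$ and $\nu(Q)<1$. We may assume that its half-spaces are distinct and that $\nu(\ell_j>0)>0$ for all $j$. For $t\in[0,\infty)^N$, let $h_t=\max_jt_j\ell_j$.

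*(a)* The function $J(t)=\int\omega(h_t)\,d\nu$ is continuous. It tends to $-\infty$ as $\|t\|\to\infty$, because $\omega(z)\le2-z_+$. Let $t$ be a maximizer.

Suppose that $I=\{j:t_j=0\}$ is nonempty. Put $v=\max_{j\in I}\ell_j$ and $w=\max_{j\notin I}t_j\ell_j$, with an empty maximum equal to $-\infty$. Raising all coordinates in $I$ at unit speed changes $J$ at the rate $\int_{w<0}|v|\,d\nu$. This rate is positive because $\nu(Q)>0$. So all $t_j$ are positive, and $\{h_t\le0\}=Q$.

The convex cells $Q_j=\{h_t=t_j\ell_j\}$ partition the space up to null sets. On a cell of positive mass, the conditional law of $Z=h_t$ has a log-concave density. The function $r\mapsto\mathbb E\,\omega(rZ)$ is concave on $(0,\infty)$. By dominated convergence, its derivative at $1$ is $t_j\partial_jJ(t)/\nu(Q_j)=0$. So $r=1$ is a maximizer, and Lemma 4 gives $\mathbb E\,\omega(Z)\ge2\beta$. Sum over the cells and take $H=\max(h_t,-1)$.

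*(b)* Maximize $\int\omega((h_t)_+)\,d\nu$ instead, and put $H=(h_t)_+$. If $I$ is nonempty, the rate above becomes $\int_{w<0}v_+\,d\nu$, which must vanish. In either case, $\{H>0\}=Q^c$ up to a null set.

Apply the preceding argument to the cells $Q_j\cap\{\ell_j>0\}$ with $t_j>0$. It gives $\mathbb E\,\omega(Z)\ge2\beta$ on each of them, and the first inequality follows.

Since $\omega(Z)\le2-Z$, we also have $\mathbb EZ\le2$. A positive log-concave variable satisfies $\mathbb EZ^k\le k!(\mathbb EZ)^k$ (Barlow et al., 1963). Thus $\mathbb Ee^{Z/4}\le2$ on each cell, which gives the second inequality. ∎

### A.5 Proof of Theorem 2

We add to the event of Section 4 the weak convergence of the empirical law of the $(X_i,Y_i)$.

Suppose that $\operatorname{bp}_n(x)\le\alpha<\min\{\beta,\operatorname{dep}(x)/2\}$ infinitely often. For these $n$, change at most $\alpha n$ responses so that some fit has $|g_n(x)|\ge n$. Choose $\tau$ so that $\alpha+\mathbb P(|Y_1|\ge\tau)$ is still below the minimum. Theorem 1 with $f=0$ then gives a contradiction.

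Now let $\operatorname{dep}(x)/2<\alpha<\beta$. Choose an affine $\ell$ and $\gamma\in(1/2,1)$ with $\ell(x)>0$ and $\gamma\mu(\ell>0)<\alpha$. Suppose that $\operatorname{bp}_n(x)>\alpha$ infinitely often. For these $n$, the supremum $B_n$ of $|g(x)|$ over changes of at most $\alpha n$ responses is finite.

Put $m_n=n(1+B_n)$, and replace $Y_i$ by $nm_n$ whenever $i\le\gamma n$ and $\ell(X_i)>0$. For large $n$ this changes fewer than $\alpha n$ responses. After all responses are divided by $m_n$, the fits satisfy $|g_n(x)|\le1/n$, and (4) holds with $f=0$ and $\tau=1$.

By Step 7 there is a regular subsequence, and $K^\circ\neq\emptyset$ by (11). On $\{\ell>0\}$ we have $\mathbb P(Y=\infty\mid X)\ge\gamma$, so (6) gives $\sigma\ge2\gamma-1>0$ on $K^\circ\cap\{\ell>0\}$. But (7) gives $\int_{K^\circ}\sigma\ell_+\,d\mu\le0$. Hence the open set $K^\circ\cap\{\ell>0\}$ is empty, and $x\notin K$. This forces $g_n(x)\to\infty$, a contradiction. ∎

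### A.6 Proof of Theorem 3

We work on the event of Section A.5. The claim is trivial for $\alpha\ge\beta$. Otherwise choose $\tau$ with $\alpha+\mathbb P(|\varepsilon_1|\ge\tau)<\beta$. By Step 7, it suffices to consider a regular subsequence, along which $D(g_n)\to D(g)$.

The law of $(X,Y)$ is within total variation distance $\alpha$ of that of $(X_1,Y_1)$. Let $\theta(x)$ now denote the total variation distance between their conditional laws at $x$. Then $\int\theta\,d\mu\le\alpha$, and (6) gives
$$|\sigma-\chi|\le2\theta,\qquad\text{where }\chi=1-2F(g-f_*).\tag{15}$$

Fix a typical $p\ne\infty$, and put $\nu=\mu_p$ and $\alpha_p=\int\theta\,d\nu$. The sets $\{x\in V_p:\chi\le t\}$ are convex. For $j\ge0$, let
$$I_j=\{t\ge0:2^{-j-1}<\nu(\chi>t)\le2^{-j}\}.$$
If $I_j$ is nonempty, the set $A_j=\bigcup_{t\in I_j}\{x\in V_p:\chi\le t\}$ is convex, and $2^{-j-1}\le\nu(A_j^c)\le2^{-j}$. Since $2\beta>1/4$, Lemma 3(b) gives a max-affine $H_j\ge0$, vanishing a.e. on $A_j$, with
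$$\int H_j\,d\nu\ge2^{-j-3},\qquad\int(e^{H_j/4}-1)\,d\nu\le2^{-j}.$$
If $I_j$ is empty, put $H_j=0$.

Let $H=\max_{j\le N}H_j$. Then $\int e^{H/4}d\nu\le3$, and $H=0$ a.e. on $\{\chi\le0\}$. Moreover, $\int_{\chi>t}H\,d\nu\ge\nu(\chi>t)/8$ for $t\in I_0\cup\dots\cup I_N$. By (7), (15) and Jensen's inequality,
$$\int\chi_+H\,d\nu\le2\int\theta H\,d\nu\le8\alpha_p\log(3/\alpha_p).$$
Integrating over $t$ and letting $N\to\infty$ gives $\int\chi_+\,d\nu\le64\alpha_p\log(3/\alpha_p)$.

The function $z\log(3/z)$ is concave and increasing on $[0,1]$, and $\chi_+=0$ off $K^\circ$. Hence $\int\chi_+\,d\mu\le64\alpha\log(3/\alpha)$. Finally, (7) gives $\int\sigma\,d\mu=0$, so
$$D(g)=2\int\chi_+\,d\mu-\int\chi\,d\mu\le128\alpha\log(3/\alpha)+2\alpha\le130\alpha\log(3/\alpha).\qquad∎$$

### A.7 Proof of Theorem 4

Put $\Lambda=2R(d+1)$. In this section, Lipschitz constants refer to the $\ell_1$ norm. The main tool is a bounded convex perturbation that moves $g$ toward $f$ on average.

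**Lemma 5.** *Assume A3. Let $f,g\in\mathcal C$ be $A$-Lipschitz, let $s>0$, and let $\phi$ be the greatest convex minorant of*
$$w=\min\{\max(f,g-s),\ g-s+\Lambda s\}.$$
*Then $\phi$ is $A$-Lipschitz, $-s\le\phi-g\le(\Lambda-1)s$, and $\phi=g-s$ wherever $\phi>f$. For every $t\ge0$,*
$$\int_{f-\phi>t}(\phi-g)\,d\mu\ge s\,\mu(f-\phi>t).\tag{16}$$

*Proof.* The pointwise assertions follow from $g-s\le\phi\le w$.

For the Lipschitz bound, recall that $\phi(x)$ is the infimum of $\sum\lambda_iw(x_i)$ over convex combinations $x=\sum\lambda_ix_i$. To increase the $j$th coordinate of $x$ by $h$, increase that of $x_i$ by $h(1-x_i^j)/(1-x^j)$. The points remain in the cube, and the sum increases by at most $Ah$. Decreasing a coordinate is symmetric.

Let $\phi_m$ be the lower convex envelope of the values of $w$ on the dyadic grid of mesh $2^{-m}$. Then $\phi_m$ decreases in $m$, and $\phi\le\phi_m\le\phi+Ad2^{-m}$. The cube can be triangulated so that $\phi_m$ is affine on each simplex and equals $w$ at its vertices.

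Fix a simplex. Call a vertex *high* if $w=g-s+\Lambda s$ there. At the other vertices, $w\ge f$. Let $\lambda(x)$ be the total barycentric weight of the high vertices. By concavity, $\phi_m-g+s\ge\Lambda s\lambda$. We claim that, under the uniform law on the simplex,
$$\mathbb E\big[\lambda\,\mathbf 1\{f-\phi_m>t\}\big]\ge\mathbb P(f-\phi_m>t)/(d+1).$$

If no vertex is high, the event is empty. If all are high, then $\lambda=1$. Otherwise a uniform point has the form $\lambda V+(1-\lambda)V'$, where $V$ and $V'$ lie in the hulls of the high and the other vertices, $\lambda$ is independent of $(V,V')$, and $\mathbb E\lambda\ge1/(d+1)$. Given $(V,V')$, the function $f-\phi_m$ is convex in $\lambda$ and nonpositive at $0$. The indicator is therefore nondecreasing in $\lambda$, and hence nonnegatively correlated with $\lambda$. The claim follows.

Summing over the simplices and using A3, we get
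$$\int_{f-\phi_m>t}(\phi_m-g+s)\,d\mu\ge2s\,\mu(f-\phi_m>t).$$
Letting $m\to\infty$ proves (16). ∎

Write $f=f_*$. After subtracting a constant, $|f|\le M=Ld$. Let $P_n$ be the empirical law of the uncorrupted sample, and let $P$ be its population law. Put
$$s=r_n,\qquad\Delta=s+\sqrt{u/n},\qquad\eta=1/(15\Lambda).$$
Choose $B>M$ with $\mathbb P(|\varepsilon_1|>B-M)\le\eta/2$, and put $T=6\Lambda B$. A constant $A>L$ is chosen in part (iii).

Since $D\le1$, we may assume that $k\le\eta n$ and that $\Delta$ is below any fixed constant. For a function $h$, write $\psi^\pm(h)=(2F(h-f)-1)_\pm$ and $D^\pm(h)=\int\psi^\pm(h)\,d\mu$.

**(i) Uniform deviation bounds.** We use two entropy bounds of Bronshtein (1976); see also Dudley (1999, Chapter 8).

- Convex functions on the cube with fixed bounds on their values and Lipschitz constants have sup-norm $\delta$-nets of log-cardinality $O(\delta^{-d/2})$.
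- The convex subsets of a box of dimension at most $d+1$ are covered by $\exp(O(\delta^{-d/2}))$ brackets of volume $\delta$.

Let $\mathcal F$ be the class of convex $2A$-Lipschitz functions bounded by $T+2Ad+\Lambda$. Let $\mathcal N$ be an $s$-net for $\mathcal F-\mathcal F$ of log-cardinality $O(s^{-d/2})$. Put $t_0=(\Lambda+2)s/A$. For $v\in\mathcal N$ and a signed coordinate vector $e$, define
$$Z(v,e)=\{x\in\Omega:v(x)<(\Lambda+1)s,\ \text{and }v(x+te)\ge(\Lambda+1)s\text{ whenever }t\ge t_0,\ x+te\in\Omega\}.$$
Its sections parallel to $e$ have diameter at most $t_0$, so $\mu(Z(v,e))\le Rt_0$.

With probability at least $1-e^{-u}$, we have $|P_n-P|\le C\Delta$ uniformly over the following:

1. the sets $\{|y|>B\}$ and $\{y\ge T\}$, and all convex subsets of $\Omega\times[-T,T]$;
2. the sets $S\times\mathbb R$, where $S\subset\Omega$ is convex or is one of the $Z(v,e)$;
3. the functions $(|y-h(x)|-|y-h'(x)|)/s$ with $h,h'\in\mathcal F$ and $|h-h'|\le\Lambda s$.

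For the sets, use Hoeffding's inequality and a union bound, noting that $P$ has a bounded density and that $n^{-1/2}s^{-d/4}\le s$. The functions are bounded by $\Lambda$, and the entropy integral bounds their expected supremum by
$$Cs+Cn^{-1/2}\int_s^{2\Lambda}(s\delta)^{-d/4}\,d\delta\le C's .$$
The bounded differences inequality adds $C\sqrt{(u+1)/n}$. From now on we work on this event, with all $X_i$ interior to the cube.

**(ii) Every fit satisfies $g\ge-T$.** Call an index *good* if it was not replaced and $|Y_i|\le B$. At most $2\eta n$ indices are not good.

At most half of the residuals of $g$ are negative, since otherwise lowering $g$ by a small constant would improve the fit. Hence $\mu(g\le B)\ge1/2-3\eta\ge1/3$.

Suppose that $m=-\inf g>B$, and put $h=(-B-g)_+$. The uniform mean of a nonnegative concave function on a convex body is at least its supremum divided by $d+1$. Applying this to $B-g$ on $\{g\le B\}$ gives
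$$\int h\,d\mu\ge\int(B-g)_+\,d\mu-2B\ge\frac{2m}{3\Lambda}-2B .$$
The superlevel sets of $h$ are convex, so $P_nh\ge\int h\,d\mu-\eta m$.

Replacing $g$ by $\max(g,-B)$ reduces the absolute residual by $h(X_i)$ at each good index, and increases each other absolute residual by at most $m$. Optimality therefore gives
$$0\ge\int h\,d\mu-5\eta m\ge\frac m{3\Lambda}-2B,$$
so $m\le T$.

**(iii) Lipschitz minorants.** For $j=1,2$, define
$$g_j(x)=\inf_{z\in\Omega}\{g(z)+jA\|x-z\|_1\}.$$
Then $g_j\in\mathcal F$ is $jA$-Lipschitz, and $-T\le g_1\le g_2\le g$. If $x$ is interior and $g_j(x)<g(x)$, then for some signed coordinate vector $e$,
$$g_j(x+te)=g_j(x)+jAt\qquad\text{whenever }t\ge0,\ x+te\in\Omega.\tag{17}$$
Indeed, a minimizing sequence has a limit point $z\neq x$, because $g$ is continuous at $x$. Moving slightly toward $z$ along a coordinate in which it differs from $x$ lowers $g_j$ at rate $jA$. Convexity and the Lipschitz bound then give (17).

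Let $E=\{g_1<g\}$. We claim that
$$\int_E\psi^-(g_1)\,d\mu\le\frac{C_0}{A-L}D(g_1),\tag{18}$$
where $C_0$ does not depend on $A$.

Fix $e$, and parametrize by $[0,1]$ a segment crossing the cube in direction $e$. The points satisfying (17) with $j=1$ form an interval $[a,1]$. Put $m=f(a)-g_1(a)\le M+T$. If $m\le0$, then $\psi^-(g_1)$ vanishes on $[a,1]$. Otherwise, by (3), its integral there is at most $c_2m\min(m,1)/(A-L)$.

For $m>0$, choose an interval $I\subset[0,1]$ with endpoint $a$ and length $m/(4(M+T))$. On $I$ we have $|f-f(a)|\le m/4$. So $|g_1-f|<m/4$ implies $m/2<g_1-g_1(a)<3m/2$. By convexity, the distances from $a$ of any two such points have ratio below $3$. Thus $|g_1-f|\ge m/4$ on at least a third of $I$, and the integral of $|2F(g_1-f)-1|$ over the segment is at least
$$\frac{c_1m\min(m,1)}{48(M+T)}.$$
Integrating over segments, summing over $e$ and using A3 proves (18). We fix $A=L+2\Lambda C_0$.

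**(iv) Bounding $D^-(g)$.** Let $\phi_1$ be given by Lemma 5 for $(f,g_1)$. Put $\phi_2=\max(\phi_1,g_2-s)$ and $\phi=\max(\phi_1,g-s)$. Define
$$G=\frac{|y-g|-|y-\phi|}s,\qquad G_2=\frac{|y-g_2|-|y-\phi_2|}s .$$
Both are bounded by $\Lambda$ in absolute value. Since $\phi$ is convex, optimality on the corrupted sample gives $P_nG\le2\Lambda k/n$.

Let $Z=\{g_2<g,\ g_2-g_1<\Lambda s\}$. Outside $Z$ we have $G\ge G_2$. This is clear where $g_2=g$. Where $g_2-g_1\ge\Lambda s$, we have $\phi_2=g_2-s$ and $\phi=g-s$, and the function $z\mapsto|z|-|z-s|$ is nondecreasing.

At a point $x\in Z$ interior to the cube, (17) gives $(g_2-g_1)(x+te)\ge At$ for some $e$. Such points lie in $\bigcup_eZ(v,e)$, where $v\in\mathcal N$ is within $s$ of $g_2-g_1$. By (i), $P_n(X\in Z)\le C\Delta$, and consequently
$$PG_2\le2\Lambda k/n+C\Delta.\tag{19}$$

For $j=1,2$, let
$$\gamma_j=\psi^+(\phi_j)+\frac{\phi_j-g_j}s\,\psi^-(\phi_j).$$
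We have $|y-a|-|y-b|\ge(b-a)\operatorname{sign}(y-b)$, and $\phi_j=g_j-s$ on $\{\phi_j>f\}$. Hence $PG_2\ge\int\gamma_2\,d\mu$. Integrating (16) against $2F'(-t)\,dt$ gives $\int\gamma_1\,d\mu\ge D(\phi_1)$.

Off $E$ we have $\gamma_2=\gamma_1$. On $E$, since $\phi_2\ge\phi_1$,
$$\gamma_2\ge\psi^+(\phi_1)-\psi^-(\phi_1)\ge\gamma_1-\Lambda\psi^-(\phi_1).$$
Now $F$ is Lipschitz and $|\phi_1-g_1|\le\Lambda s$. Using (18), we get
$$PG_2\ge D(g_1)-\Lambda\int_E\psi^-(g_1)\,d\mu-Cs\ge\tfrac12D(g_1)-Cs .$$
Together with (19), this yields
$$D^-(g)\le D(g_1)\le4\Lambda k/n+C\Delta.\tag{20}$$

**(v) Bounding $D^+(g)$.** At most half of the residuals are negative, so $P_n(Y<g(X))\le1/2+k/n$. The complement of $\{y<\min(g(x),T)\}$ is the disjoint union of $\{y\ge T\}$ and a convex subset of $\Omega\times[-T,T]$. Since $2F(T-M)-1\ge1/2$, part (i) gives
$$\frac12+\frac{D^+(g)}4-\frac{D^-(g)}2\le P\big(Y<\min(g(X),T)\big)\le\frac12+\frac kn+C\Delta .$$
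Hence $D(g)\le3D^-(g)+4k/n+C\Delta$. By (20), this is at most $15\Lambda k/n+C'\Delta$. ∎

### A.8 Proof of Proposition 2

Let $x_c$ be the center of the cube, and put $W(x)=d(1-2\|x-x_c\|_\infty)$. Then $-W$ is max-affine, and $\mu(W\ge w)=(1-w/d)_+^d\le e^{-w}$ for $w\ge0$.

*(a)* For a standard exponential $E$, the definition of $\beta$ gives
$$\mathbb E|E-a_0|=a_0+2\beta=2\,\mathbb E[(E-a_0)\mathbf 1\{E\ge b_0\}].$$
Choose $w\in(a_0,b_0)$ with $e^{-w}<\alpha$, and let $S=\{W\ge w\}$. As $d\to\infty$, $W$ converges in law to $E$ and is uniformly integrable. So, for large $d$,
$$2\int_S(W-a_0)\,d\mu>\int|W-a_0|\,d\mu .$$
Almost surely, for large $n$, the empirical version of this inequality holds, and $S$ contains at most $\alpha n$ design points.

Fix such an $n$, and set the responses in $S$ to $-N$. If a fit exceeded $-N$ throughout $S$, then $\sigma_i=-1$ for all $X_i\in S$, and $H=a_0-W$ would violate (2). So every fit has minimum at most $-N$ on $S$.

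Apply Step 1 to these fits as $N\to\infty$. A finite limit on a nonempty open set would give affine minorants with bounded coefficients, and hence a common lower bound on $S$. Therefore a subsequence diverges in absolute value a.e.

*(b)* Take $w=d(1-\alpha^{1/d})\ge\frac12\min\{d,\log(1/\alpha)\}$, so that $S=\{W\ge w\}$ has mass $\alpha$. Set the responses in $S$ to $-n$.

As in Section A.6, it suffices to consider a regular subsequence. By (6), $\sigma=-1$ on $S$ and $\sigma=1-2F(g)$ elsewhere. Using (3), and (7) with $H=-W$, we get
$$\alpha w\le\int_SW\,d\mu\le c_2\int g_-W\,d\mu\le\sqrt2\,c_2\|g_-\|_{L_2(\mu)} .$$

If $D(g)\ge c_1/4$, the claim holds. Otherwise, take $r\in(4D(g)/c_1,1)$, so that $\mu(|g|\ge r)\le1/4$. Log-concavity of $z\mapsto\mu(g\le z)$ gives $\mu(g\le-(2j+1)r)\le3^{-j}/4$ for all $j\ge0$. Thus $\|g_-\|_{L_2(\mu)}$ is at most an absolute constant times $r$. Letting $r\downarrow4D(g)/c_1$ proves (b).

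*(c)* Both lower bounds follow from standard testing arguments.

Let $k\ge1$ and $\delta=k/(2n)$. Samples from $f_*=0$ and $f_*=\delta$ can be coupled, with the same covariates, so that each response differs with probability at most $\delta$. With probability at least $1/2$, the adversary can then turn the second sample into the first. By (3), the two losses of any function add up to at least $c_1\delta$. This gives the term $k/n$.

For the other term, divide the cube into cells of side $h=1/\lceil n^{1/(d+4)}\rceil$, with lower corners $x_j$. Let $q$ be a nonzero smooth function supported in $(0,1)^d$ whose Hessian has norm at most $1$. For small $\gamma=\gamma(d,L)$, the functions
$$\gamma\Big(\|x\|^2+h^2\sum_j\zeta_j\,q\big((x-x_j)/h\big)\Big),\qquad\zeta_j\in\{0,1\},$$
are convex and $L$-Lipschitz. Changing one $\zeta_j$ produces a Kullback–Leibler divergence of at most $C\gamma^2nh^{d+4}\le1/2$, and a separation in loss of at least $ch^{d+2}$ on the $j$th cell. Assouad's lemma gives a risk of at least $c'h^2$. ∎

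## References

Ambrosio, L., Gigli, N., & Savaré, G. (2008). *Gradient flows in metric spaces and in the space of probability measures* (2nd ed.). Birkhäuser.

Avella-Medina, M., & González-Sanz, A. (2024). On the breakdown point of transport-based quantiles. arXiv:2410.16554.

Barlow, R. E., Marshall, A. W., & Proschan, F. (1963). Properties of probability distributions with monotone hazard rate. *Ann. Math. Statist.*, 34, 375–389.

Benyamini, Y., Kroó, A., & Pinkus, A. (2012). $L^1$-approximation and finding solutions with small support. *Constr. Approx.*, 36, 399–431.

Blanchet, J., Glynn, P. W., Yan, J., & Zhou, Z. (2019). Multivariate distributionally robust convex regression under absolute error loss. arXiv:1905.12231.

Borell, C. (1975). Convex set functions in $d$-space. *Period. Math. Hungar.*, 6, 111–136.

Bronshtein, E. M. (1976). $\epsilon$-entropy of convex sets and functions. *Siberian Math. J.*, 17, 393–398.

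Candès, E. J., & Tao, T. (2005). Decoding by linear programming. *IEEE Trans. Inform. Theory*, 51, 4203–4215.

Caravenna, L., & Daneri, S. (2010). The disintegration of the Lebesgue measure on the faces of a convex function. *J. Funct. Anal.*, 258, 3604–3661.

Chinot, G. (2020). ERM and RERM are optimal estimators for regression problems when malicious outliers corrupt the labels. *Electron. J. Stat.*, 14, 3563–3605.

Ciosmak, K. J. (2019). Leaves decompositions in Euclidean spaces and optimal transport of vector measures. arXiv:1905.02182.

De March, H., & Touzi, N. (2019). Irreducible convex paving for decomposition of multidimensional martingale transport plans. *Ann. Probab.*, 47, 1726–1774.

Donoho, D. L., & Huber, P. J. (1983). The notion of breakdown point. In *A Festschrift for Erich L. Lehmann*, 157–184. Wadsworth.

Donoho, D. L., & Liu, R. C. (1988). The "automatic" robustness of minimum distance functionals. *Ann. Statist.*, 16, 552–586.

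Dudley, R. M. (1999). *Uniform central limit theorems*. Cambridge University Press.

Dwork, C., McSherry, F., & Talwar, K. (2007). The price of privacy and the limits of LP decoding. In *Proceedings of the 39th ACM Symposium on Theory of Computing*, 85–94.

He, X., Jurečková, J., Koenker, R., & Portnoy, S. (1990). Tail behavior of regression estimators and their breakdown points. *Econometrica*, 58, 1195–1214.

Hildreth, C. (1954). Point estimates of ordinates of concave functions. *J. Amer. Statist. Assoc.*, 49, 598–619.

Karmalkar, S., & Price, E. (2019). Compressed sensing with adversarial sparse noise via L1 regression. arXiv:1809.08055.

Klartag, B. (2017). Needle decompositions in Riemannian geometry. *Mem. Amer. Math. Soc.*, 249(1180).

Kur, G., Gao, F., Guntuboyina, A., & Sen, B. (2024). Convex regression in multidimensions: Suboptimality of least squares estimators. *Ann. Statist.*, 52. arXiv:2006.02044.

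Lim, E., & Glynn, P. W. (2012). Consistency of multidimensional convex regression. *Operations Research*, 60, 196–208.

Lim, E., & Luo, Y. (2014). On a least absolute deviations estimator of a convex function. In *Proceedings of the 2014 Winter Simulation Conference*, 2682–2691.

Luo, Y., & Lim, E. (2016). On consistency of absolute deviations estimators of convex functions. *Int. J. Stat. Probab.*, 5(2). doi:10.5539/ijsp.v5n2p1.

Rockafellar, R. T., & Wets, R. J.-B. (1998). *Variational analysis*. Springer.

Seijo, E., & Sen, B. (2011). Nonparametric least squares estimation of a multivariate convex regression function. *Ann. Statist.*, 39, 1633–1657.

Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.*, 36, 423–439.

Wang, X. (2026). Risk and bias of least squares in convex and Lipschitz regression. arXiv:2612.35456.
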